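\documentclass[12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kop}{\mathcal{K}}
\newcommand{\Add}{\mathfrak{A}}
\newcommand{\Mul}{\mathfrak{M}}
\newcommand{\Cl}{\mathfrak{C}}
\newcommand{\Law}{\mathsf{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Resolution Generalization and Identifiability\\ for Stochastic Volterra Equations}
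\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when trajectories recorded on one fixed time grid determine the solution operator of a stochastic Volterra integral equation at all resolutions. The memory kernel, the drift and the diffusion coefficient are all unknown. For two nonparametric classes of equations, we prove that this happens if and only if the equation is nonlinear, and that three time steps of any length suffice. The first class has additive noise and a bounded $C^2$ nonlinearity in any dimension. The second has multiplicative noise and short-range nonlinearities in dimension at least two. Both contain the singular fractional kernels of every Hurst index in $(0,1/2)$. In the proof, the nonlinearity isolates a single instant between grid points, and the variance of the noise reveals which instant it is. As a consequence, a mirror-padded Fourier neural operator that is arbitrarily accurate at all sufficiently fine resolutions can be learned from coarse data for nonlinear equations. No learning rule achieves this for linear equations with additive noise.
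\end{abstract}

\section{Introduction}

In a stochastic Volterra integral equation (SVIE), the past acts on the present through a kernel. The behavior of this kernel at short lags governs the fine structure of the paths. Neural operators are attractive surrogates for such equations largely because they can be trained on a coarse time grid and evaluated on a finer one. For the fine-grid predictions to become exact as data accumulate, the coarse trajectories must determine the kernel at lags that are never observed.

Consider the It\^o equation
\begin{equation}\label{eq:svie}
Y_t=\xi+\int_0^tK(t-r)b(Y_r)\,dr+\int_0^tK(t-r)\sigma(Y_r)\,dB_r,\qquad 0\le t\le T,
\end{equation}
with solution operator $Y=F(\xi,B)$. \citet{LJP}, building on \citet{LKP}, proved a Wong--Zakai theorem for regular kernels. They deduced that a mirror-padded Fourier neural operator (MFNO) can approximate $F$ over a finite range of resolutions. In their experiments, networks trained with $128$ time steps keep their accuracy up to $1024$ steps. Their theorem concerns the existence of a network for a given equation. It leaves open whether $F$ can be recovered from training samples, each of which has the form
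\begin{equation}\label{eq:data}
\bigl(\xi,\;B_{t_1},\dots,B_{t_n},\;Y_{t_1},\dots,Y_{t_n}\bigr),\qquad t_k=kh,\quad h=T/n.
\end{equation}
Here $n$ is fixed, whereas $K$ is an unknown function of continuous time. We answer this question for two classes of equations, in three parts.

First, recovery is impossible when the drift is affine and the noise is additive. We call such equations linear. Each of them shares the law of \eqref{eq:data} with a continuum of equations that have different solution operators. This elementary fact applies to all three test problems of \citet{LJP}.

Second, linearity is the only obstruction in these classes. Our main result, Theorem~\ref{thm:main}, states that if the equation is nonlinear, however weakly, then the law of \eqref{eq:data} with $n\ge3$ determines $b$, $\sigma$ and the whole function $K$ on $(0,T]$, up to a trivial scaling. The kernel may be singular, and it need not be analytic or belong to a parametric family.

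Third, Theorem~\ref{thm:learning} gives a learning rule that uses only samples of \eqref{eq:data}. It returns one MFNO whose error is below a prescribed tolerance at all sufficiently fine resolutions. The training grid does not depend on the tolerance.

The mechanism is easiest to describe when $b$ is bounded. Put $G(s)=\int_0^sK$ and $V(s)=\int_0^sK^2$. Reweighting the data by an exponential of the observed Brownian increments amounts to applying a piecewise constant control. With large controls, the leading contribution of the nonlinearity can be made to come from a single time $s$ between grid points. The control specifies $G(s)$ but not $s$, so this leaves an unknown change of time. However, the nonlinearity appears in the response smoothed by a Gaussian whose variance is proportional to $V(s)$. We thus learn $V$ as a function of $G$, up to a constant. Since $dV/dG=K$ and $ds=dG/K$, the true time can be reconstructed. The argument fails for an affine function because Gaussian smoothing leaves it unchanged.

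Two bodies of earlier work are relevant. In statistics, the loss of identifiability under sampling is known as aliasing; see \citet{Phillips} and \citet{HS} for linear stochastic systems and \citet{Zeng} for nonlinear deterministic ones. Reversible diffusions can be identified from low-frequency data through the spectrum of their transition operator \citep{HST,GHR,Nickl}, but no such operator is available for \eqref{eq:svie}. In operator learning, super-resolution was observed by \citet{Li}, and universal approximation was proved by \citet{KLM}. The closest work in its aim is that of \citet{ST}. They formalize zero-shot super-resolution, show that it can fail, and, under a regularity assumption, bound the fine-grid error by the coarse-grid error and an extrapolation term. Our concern is whether the error can tend to zero on a fixed training grid. We know of no earlier theorem that recovers a nonparametric Volterra kernel from data of the form \eqref{eq:data}.

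Several ideas in the proofs have precedents. Section~\ref{sec:mult} adapts the high-velocity method of inverse scattering \citep{EW}. \citet{AM} used X-ray transforms to recover the drift of a diffusion from short-time transition probabilities. The principle that nonlinearity can help in an inverse problem is known from the work of \citet{KLU} on wave equations. Lemma~\ref{lem:stoch} applies It\^o's formula along the forward curve, as in \citet{VZ}.

Section~\ref{sec:ident} states the main theorem and settles the linear case. Sections~\ref{sec:add} and~\ref{sec:mult} treat additive and multiplicative noise. Section~\ref{sec:learn} proves the learning theorem, and Section~\ref{sec:con} discusses what remains open.

\section{Identifiability from a Coarse Grid}\label{sec:ident}

\subsection{Stochastic Volterra Equations}

Let $B$ be an $m$-dimensional Brownian motion. Let $\xi$ be independent of $B$, with a fixed law whose support is $\R^d$. A \emph{model} is a triple $\theta=(K,b,\sigma)$ with $K\in L^2(0,T;\R)$ and
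\[
b(x)=\kappa x+\beta(x),\qquad \sigma(x)=\Sigma+\varsigma(x),
\]
where $\kappa\in\R$, $\Sigma\in\R^{d\times m}$, and $\beta,\varsigma$ are bounded and Lipschitz. Let $R\in L^2(0,T)$ solve $R=K+\kappa K*R$, so that $R=K$ when $\kappa=0$. Define
\[
G(t):=\int_0^tR(r)\,dr,\qquad V(t):=\int_0^tR(r)^2\,dr,\qquad \Lambda(t):=1+\kappa G(t).
\]
Both $R$ and $G$ are extended by zero to negative times. We always assume that, for some $H\in(0,1/2)$ and $C<\infty$ depending on the model,
\begin{equation}\label{eq:standing}
R\in C^2((0,T]),\qquad R>0,\qquad R\text{ is not constant},\qquad |R'(t)|\le Ct^{H-3/2}.
\end{equation}
In particular, $R(t)\le Ct^{H-1/2}$. Replacing $(K,b,\sigma)$ by $(aK,b/a,\sigma/a)$ with $a>0$ leaves \eqref{eq:svie} unchanged and multiplies $R$ by $a$. We remove this freedom by the normalization $G(T)=1$.

By variation of constants, \eqref{eq:svie} is equivalent to
\begin{equation}\label{eq:resolvent}
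Y_t=\Lambda(t)\xi+\int_0^tR(t-r)\bigl[\beta(Y_r)\,dr+\sigma(Y_r)\,dB_r\bigr].
\end{equation}
This equation has a unique continuous strong solution; see \citet[Sections~2 and~3]{ALP}. By \eqref{eq:standing} and Kolmogorov's criterion, the stochastic convolution of $R$ with a bounded predictable process has a continuous version. All moments of its supremum are bounded in terms of the bound on the integrand.

\begin{definition}\label{def:classes}
The \emph{additive class} $\Add$ consists of the models with
\[
\varsigma=0,\qquad \rank\Sigma=d,\qquad \beta\in C_b^2(\R^d;\R^d),\qquad (\log R)''>0\ \text{ on }(0,T].
\]
The \emph{multiplicative class} $\Mul$ consists of the models with $\rank\Sigma\ge2$, with $\Lambda>0$ and $(R/\Lambda)'<0$ on $(0,T]$, and with
\[
|\beta(x)-c|+|\varsigma(x)|\le C(1+|x|)^{-d-1}\qquad\text{for some }c\in\R^d,\ C<\infty .
\]
A model is \emph{linear} if $\beta$ is constant and $\varsigma=0$, and \emph{nonlinear} otherwise.
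\end{definition}

For $\kappa=0$, the conditions on the kernel are $(\log K)''>0$ and $K'<0$, respectively. In $\Add$, the nonlinearity need not decay or have a limit at infinity. In $\Mul$, the matrix $\sigma(x)$ may degenerate. We write $\Law_\theta$ for the law of the vector \eqref{eq:data}.

\begin{theorem}[Identifiability]\label{thm:main}
Let $n\ge3$, let $\Cl$ be either $\Add$ or $\Mul$, and let $\theta\in\Cl$.
\begin{enumerate}
\item If $\theta$ is nonlinear and $\tilde\theta\in\Cl$ satisfies $\Law_{\tilde\theta}=\Law_\theta$, then $\tilde\theta=\theta$. It is enough that the two models have the same regression functions
\begin{equation}\label{eq:regression}
\E\bigl[Y_{t_k}\mid \xi,B_{t_1},\dots,B_{t_n}\bigr],\qquad k=1,\dots,n.
\end{equation}
\item If $\theta$ is linear, there is a continuum of models $\tilde\theta\in\Cl$ with $\Law_{\tilde\theta}=\Law_\theta$ and pairwise different solution operators.
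\end{enumerate}
\end{theorem}

The functions \eqref{eq:regression} minimize the mean squared loss on the training grid. For a nonlinear model, the best coarse predictor therefore determines the solution operator in continuous time.

The Stratonovich equation of \citet{LJP}, with one scalar kernel $K$ in both terms, is the It\^o equation with drift $b+\frac12K(0)\sum_jD\sigma_j\sigma_j$, by their Proposition~2.4. It is covered whenever this It\^o form lies in $\Add$ or $\Mul$.

\subsection{Completely Monotone Kernels}

The next lemma shows that the classes contain the kernels $(t+\epsilon)^{H-1/2}e^{-at}$ for all $\epsilon\ge0$, $a\ge0$ and $H\in(0,1/2)$. They also contain positive combinations of two or more decaying exponentials with distinct rates.

\begin{lemma}\label{lem:CM}
Let $K$ be completely monotone on $(0,\infty)$, not of the form $ke^{-at}$, and bounded by $Ct^{H-1/2}$ near zero. For every $\kappa\in\R$, condition \eqref{eq:standing} holds and $(\log R)''>0$. If $\kappa\le0$, then also $\Lambda>0$ and $(R/\Lambda)'<0$.
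\end{lemma}

\begin{proof}
Write $K_a=e^{-a\cdot}K$ and $R_a=e^{-a\cdot}R$. Take $a=0$ if $\kappa\le0$, and otherwise take $a$ so large that $\kappa\int_0^\infty K_a<1$. The Laplace transforms satisfy $1/\widehat R_a=1/\widehat K_a-\kappa$.

The Laplace transforms of locally integrable completely monotone functions are the Stieltjes functions that vanish at infinity. A nonzero function is Stieltjes if and only if its reciprocal is a complete Bernstein function \citep[Theorem~7.3]{SSV}. Since $1/\widehat K_a-\kappa$ is nonnegative at $0+$, it is a complete Bernstein function. Hence $R(t)=\int e^{-xt}\pi(dx)$ for a positive measure $\pi$ on $[-a,\infty)$. This measure is not a point mass, since otherwise $1/\widehat K_a$ would be affine.

The Cauchy--Schwarz inequality now gives $RR''>(R')^2$. The Neumann series gives $R(t)\le Ct^{H-1/2}$, and convexity gives the bound on $R'$. If $\kappa=0$, then $\Lambda=1$ and $R'<0$. If $\kappa<0$, then $\int_0^\infty R\le1/|\kappa|$, so $\Lambda(t)\ge|\kappa|\int_t^\infty R>0$. By Cauchy--Schwarz again, $-R'\Lambda>|\kappa|R^2$, which is the inequality $(R/\Lambda)'<0$.
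\end{proof}

\subsection{Linear Equations}\label{sec:linear}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Let $\beta\equiv c$ and $R_j:=R(jh+\cdot)\in L^2(0,h)$ for $0\le j<n$. Then
\[
Y_{t_k}=\Lambda(t_k)\xi+G(t_k)c+\sum_{i=1}^k\int_{t_{i-1}}^{t_i}R_{k-i}(t_i-r)\,\Sigma\,dB_r .
\]
Given $\xi$, the vector \eqref{eq:data} is Gaussian. Its law depends on $R$ only through the inner products of $1,R_0,\dots,R_{n-1}$ in $L^2(0,h)$.

Since $R$ is continuous and not constant, there are orthonormal $\chi_1,\chi_2\in C_c^\infty(0,h)$ with mean zero such that $\langle R_j,\chi_1\rangle\ne0$ for some $j$. Let $O$ rotate the plane spanned by $\chi_1,\chi_2$ through a small angle and fix its orthogonal complement. Define $\tilde R$ by $\tilde R_j=OR_j$ for all $j$, define $\tilde K$ by $\tilde K=\tilde R-\kappa\tilde K*\tilde R$, and put $\tilde\theta=(\tilde K,b,\sigma)$. Since $O1=1$, all the inner products are preserved. Thus $\tilde G(T)=1$ and $\Law_{\tilde\theta}=\Law_\theta$.

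The differences $\tilde R-R$ and $\tilde\Lambda-\Lambda$ are supported in a fixed compact subset of $(0,T)$ and tend to zero in $C^2$ with the angle. Hence $\tilde\theta\in\Cl$ for small angles. Different small angles give different $\tilde R$, and therefore different solutions by the It\^o isometry.
\end{proof}

The construction of $\tilde R$ uses only \eqref{eq:standing}. It applies to the first task of \citet{LJP}, where $R$ is proportional to $e^{-t}$, and to their other two tasks, which lie in $\Add$. This is consistent with their experiments, in which the error stays nearly constant as the test grid is refined.

\subsection{From Observations to Controls}

For $y\in\R^d$ and a control $u:[0,T]\to\R^m$ that is constant on each grid interval, let $Y^{y,u}$ solve
\begin{equation}\label{eq:controlled}
Y_t=\Lambda(t)y+\int_0^tR(t-r)\bigl[(\beta(Y_r)+\sigma(Y_r)u_r)\,dr+\sigma(Y_r)\,dB_r\bigr].
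\end{equation}
Girsanov's theorem and uniqueness in law give
\[
\Psi_k(y,u):=\E Y^{y,u}_{t_k}
=\E\Bigl[Y^{y,0}_{t_k}\exp\Bigl(\int_0^Tu\cdot dB-\frac12\int_0^T|u|^2\,dr\Bigr)\Bigr].
\]
The exponential is a function of $B_{t_1},\dots,B_{t_n}$. Hence \eqref{eq:regression} determines $\Psi_k(y,u)$ for almost every $y$ under the law of $\xi$. By continuity in $y$ and the support assumption, it determines $\Psi_k(y,u)$ for every $y$.

In Sections~\ref{sec:add} and~\ref{sec:mult}, $\theta$ is nonlinear, a tilde marks the objects belonging to $\tilde\theta$, and we assume
\begin{equation}\label{eq:same}
\Psi_k(y,u)=\tilde\Psi_k(y,u)\qquad\text{for all }k,y,u.
\end{equation}
We use the notation
\[
X_t:=\int_0^tR(t-r)\Sigma\,dB_r,\qquad P_a\varphi(x):=\E\varphi(x+\Sigma B_a),
\]
so that $\E\varphi(x+X_t)=P_{V(t)}\varphi(x)$. The operator $P_a$ multiplies the Fourier transform by $e^{-a|\Sigma^\top\eta|^2/2}$, so it is injective on bounded functions. We write $\norm{\cdot}_2$ for the norm of $L^2(\Omega)$. Constants may depend on the two models, but not on the large parameter $\lambda\ge1$.

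\section{Additive Noise}\label{sec:add}

Let $\theta,\tilde\theta\in\Add$. For constant $u$, the difference $\Psi_k(y,u)-\Lambda(t_k)y-G(t_k)\Sigma u$ is bounded in $(y,u)$. Since $G(T)=1$, it follows from \eqref{eq:same} that the two models have the same $\kappa$, $\Sigma$ and $G(t_k)$. Set
\[
\gamma(t)=(\gamma_0,\gamma_1,\gamma_2)(t):=\bigl(1,G(t),G(t-h)\bigr).
\]
For $p=(p_0,p_1,p_2)\in(\R^d)^3$, write $p\cdot\gamma=\sum_i\gamma_ip_i$, and define $Y^p$ and $m_t$ by
\begin{equation}\label{eq:Yp}
Y^p_t=p\cdot\gamma(t)+X_t+\int_0^tR(t-r)\beta(Y^p_r)\,dr,\qquad
m_t(p):=\E Y^p_t-p\cdot\gamma(t).
\end{equation}
This is \eqref{eq:controlled} with $y=p_0$, with $\Sigma u=p_1-\kappa p_0$ on $[0,h)$, and with $\Sigma u=p_1+p_2-\kappa p_0$ afterwards. Such a control exists because $\Sigma$ is surjective. Therefore
\begin{equation}\label{eq:samem}
m_{t_k}(p)=\tilde m_{t_k}(p)\qquad\text{for all }k\text{ and }p.
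\end{equation}

\subsection{Oscillatory Integrals}

The ratio $\varrho(t):=R(t-h)/R(t)$ satisfies $\varrho'<0$ on $(h,T]$, because $(\log R)''>0$. Fix $w=(w_0,w_1,-1)\in\R^3$ with $w_1>0$ and $w_1\notin\{\varrho(h+),\varrho(T)\}$, and put $q:=w\cdot\gamma$. Then
\[
q'=w_1R\ \text{ on }(0,h),\qquad q'=(w_1-\varrho)R\ \text{ on }(h,T].
\]
If $\varrho$ takes the value $w_1$, it does so at a unique $s\in(h,T)$, which we call the \emph{turning point}. In that case $q''(s)>0$. If there is no turning point, we put $s:=T+1$. For an interval $I\subset[0,T]$, define
\[
d_I:=\dist(I,s),\qquad
\omega_\lambda(I):=\bigl(1+\sqrt\lambda\,d_I\bigr)^{-H}\Bigl(\frac{|I|}{|I|+d_I}\Bigr)^{\alpha},
\qquad\alpha:=\frac{1-H}2,
\]
with $\omega_\lambda(I)=0$ if $|I|=0$. Both factors increase when $I$ is enlarged.

\begin{lemma}\label{lem:det}
Let $\chi(r,z)$ be continuous on $I\times\R$, and continuously differentiable except at finitely many values of $r$. Then
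\[
\sqrt\lambda\,\Bigl|\int_I(\partial_z\chi)(r,\lambda q(r))\,dr\Bigr|\le C\omega_\lambda(I)\norm{\chi}_*,
\qquad
\norm{\chi}_*:=\sup|\chi|+\sup|\partial_z\chi|+\int_I\sup_z|\partial_r\chi|\,dr .
\]
\end{lemma}

\begin{proof}
By log-convexity, $1/R$ is bounded and has bounded variation on $(0,T]$. On $(h,T]$, the function $1/(w_1-\varrho(r))$ is monotone on each side of $s$ and is bounded in absolute value by $C/|r-s|$. Hence the supremum norm and the variation of $1/q'$ on $I$ are at most $C/d_I$. Integrating the identity
\[
(\partial_z\chi)(r,\lambda q(r))=\frac1{\lambda q'(r)}\Bigl[\frac{d}{dr}\chi(r,\lambda q(r))-(\partial_r\chi)(r,\lambda q(r))\Bigr]
\]
by parts bounds the integral by $C\norm{\chi}_*/(\lambda d_I)$. It is also bounded by $|I|\norm{\chi}_*$. Using the second bound where $|r-s|\le\lambda^{-1/2}$ and the first elsewhere gives the third bound $C\lambda^{-1/2}\norm{\chi}_*$. Finally,
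\[
\min\Bigl\{1,\sqrt\lambda|I|,\frac1{\sqrt\lambda d_I}\Bigr\}
\le\min\Bigl\{\frac2{1+\sqrt\lambda d_I},\Bigl(\frac{2|I|}{|I|+d_I}\Bigr)^{1/2}\Bigr\}.
\]
The geometric mean of the last two quantities with weights $H$ and $1-H$ is at most $2\omega_\lambda(I)$.
\end{proof}

Let $\nu$ be the signed measure on $(0,T]$ with density $-R'$ and an atom of mass $R(T)$ at $T$. By \eqref{eq:standing},
\begin{equation}\label{eq:nu}
R(t)=\nu([t,T]),\qquad \int\delta^\alpha\,|\nu|(d\delta)<\infty,
\end{equation}
since $\alpha+H-3/2>-1$. Fix a unit vector $e\in\R^d$, and write $we=(w_0e,w_1e,-e)$. In Lemma~\ref{lem:stoch} and Proposition~\ref{prop:turning}, $Y$ denotes $Y^{p+\lambda we}$, and all estimates are uniform for $p$ in bounded sets.

\begin{lemma}\label{lem:stoch}
For every interval $I\subset[0,T]$,
\[
\sqrt\lambda\,\Bigl\lVert\int_I\partial_e\beta(Y_r)\,dr\Bigr\rVert_2\le C\omega_\lambda(I).
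\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:det} does not apply directly, because $Y-\lambda qe$ has rough paths. Put $dZ_v=\beta(Y_v)\,dv+\Sigma\,dB_v$, and for $v\le r$ define
\[
U_v(r):=p\cdot\gamma(r)+\int_0^vR(r-v')\,dZ_{v'} .
\]
Then $Y_r=\lambda q(r)e+U_r(r)$. For fixed $r$, apply It\^o's formula to $v\mapsto P_{V(r-v)}\partial_e\beta(\lambda q(r)e+U_v(r))$ on $[0,r)$, and let $v\uparrow r$. The second-order term cancels the derivative of $P_{V(r-v)}$, and we obtain
\begin{equation}\label{eq:ito}
\partial_e\beta(Y_r)=(\partial_z\chi)(r,\lambda q(r))+\int_0^rR(r-v)\,(\partial_z\chi_v)(r,\lambda q(r))\,dZ_v,
\end{equation}
where
\[
\chi(r,z):=P_{V(r)}\beta\bigl(ze+U_0(r)\bigr),\qquad
\chi_v(r,z):=DP_{V(r-v)}\beta\bigl(ze+U_v(r)\bigr).
\]

We have $\norm{\chi}_*\le C$. Since $\lVert D^3P_a\beta\rVert_\infty\le Ca^{-1/2}$, for $r>v$ we have
\[
\sup_z|\partial_r\chi_v(r,z)|\le C\Bigl(\frac{V'(r-v)}{V(r-v)^{1/2}}+|p\cdot\gamma'(r)|+\Bigl|\int_0^vR'(r-v')\,dZ_{v'}\Bigr|\Bigr).
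\]
The first two terms are integrable in $r$, uniformly in $v$. By \eqref{eq:standing}, the last term has $L^2(\Omega)$-norm at most $C(r-v)^{H-1}$. Thus $\norm{\chi_v}_*$, taken over $[v,T]$, is bounded in $L^2(\Omega)$ uniformly in $v$ and $\lambda$.

Integrate \eqref{eq:ito} over $I$. By the stochastic Fubini theorem and \eqref{eq:nu}, the second term becomes
\[
\int_0^T\Bigl[\int\nu(d\delta)\int_{I\cap[v,v+\delta]}(\partial_z\chi_v)(r,\lambda q(r))\,dr\Bigr]dZ_v .
\]
Lemma~\ref{lem:det}, the It\^o isometry, boundedness of $\beta$ and Minkowski's inequality give
\[
\sqrt\lambda\,\Bigl\lVert\int_I\partial_e\beta(Y_r)\,dr\Bigr\rVert_2
\le C\omega_\lambda(I)+C\int|\nu|(d\delta)\Bigl(\int_0^T\omega_\lambda(I\cap[v,v+\delta])^2\,dv\Bigr)^{1/2}.
\]
By \eqref{eq:nu}, it suffices to bound the inner integral by $C\delta^{2\alpha}\omega_\lambda(I)^2$. The first factor of $\omega_\lambda$ is monotone in the interval, so we only need to consider the second.

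If $d_I\le|I|$, the second factor for $I$ is at least $2^{-\alpha}$. For $I\cap[v,v+\delta]$ it is at most $(\delta/|v-s|)^\alpha$, and the claim follows from $2\alpha<1$. If $d_I>|I|$, the second factor for $I$ is at least $(|I|/2d_I)^\alpha$. In this case Jensen's inequality gives
\[
\int_0^T\Bigl(\frac{|I\cap[v,v+\delta]|}{d_I}\Bigr)^{2\alpha}dv\le C\Bigl(\frac{\delta|I|}{d_I}\Bigr)^{2\alpha},
\]
which proves the claim.
\end{proof}

\subsection{An Expansion at the Turning Point}

The turning point sees the nonlinearity through the transform
\begin{equation}\label{eq:f}
f_e(x):=\lim_{L\to\infty}\int_{-L}^L\partial_e\beta\bigl(x+\tfrac12\rho^2e\bigr)\,d\rho .
\end{equation}
Integration by parts bounds the contribution of $|\rho|>L$ by $C\norm{\beta}_\infty/L$. Hence the limit is uniform, and $f_e$ is bounded and uniformly continuous.

\begin{lemma}\label{lem:fresnel}
For any $\beta\in C_b^2$, if $f_e$ is constant, then $\partial_e\beta=0$.
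\end{lemma}

\begin{proof}
Restrict to one component and to a line parallel to $e$, so that $\beta$ and $f_e$ are functions on $\R$. Let $\mathcal S_0$ be the space of functions whose Fourier transform lies in $C_c^\infty(\R\setminus\{0\})$. For $\psi\in\mathcal S_0$,
\[
0=\int f_e\psi=-\int\beta\,S\psi,\qquad S\psi(z):=\lim_{L\to\infty}\int_{-L}^L\psi'\bigl(z-\tfrac12\rho^2\bigr)\,d\rho .
\]
The limit exists in $L^1(\R)$, by the same integration by parts. The operator $S$ has the Fourier multiplier $i\eta\int_\R e^{-i\eta\rho^2/2}d\rho$. By Fresnel's formula, this is smooth for $\eta\ne0$ and has modulus $(2\pi|\eta|)^{1/2}$. Thus $S$ maps $\mathcal S_0$ onto itself. It follows that $\widehat\beta$ is supported at the origin, so the bounded function $\beta$ is constant.
\end{proof}

Let $\partial_i$ denote differentiation with respect to $p_i$ in the direction $e$. Differentiating \eqref{eq:Yp} pathwise gives
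\begin{equation}\label{eq:J}
\partial_iY-\gamma_ie=(\Id-\Kop)^{-1}\Kop(\gamma_ie),\qquad
(\Kop\varphi)(t):=\int_0^tR(t-r)D\beta(Y_r)\varphi(r)\,dr .
\end{equation}
The Neumann series yields the bound, with a deterministic constant,
\begin{equation}\label{eq:neumann}
|((\Id-\Kop)^{-1}\varphi)(t)|\le|\varphi(t)|+C\int_0^t(t-r)^{H-1/2}|\varphi(r)|\,dr .
\end{equation}
In particular, $\partial_iY$ is bounded, and $\partial_im_t=\E\,\partial_iY_t-\gamma_i(t)e$.

\begin{proposition}\label{prop:turning}
Let $i\in\{0,1,2\}$. If there is no turning point, then $\sqrt\lambda\,\partial_im_T(p+\lambda we)\to0$ as $\lambda\to\infty$. If $s$ is a turning point and $s<t\le T$, then
\begin{equation}\label{eq:turning}
\sqrt\lambda\,\partial_im_t(p+\lambda we)=\gamma_i(s)\,q''(s)^{-1/2}\,\E\bigl[\Phi(t)f_e(Y_s)\bigr]+o(1),
\end{equation}
where $\Phi:=(\Id-\Kop)^{-1}\bigl(R(\cdot-s)\Id\bigr)$.
\end{proposition}

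\begin{proof}
Put $A(I):=\sqrt\lambda\int_I\gamma_i(r)\partial_e\beta(Y_r)\,dr$. The function $\gamma_i$ is bounded and monotone, so Lemma~\ref{lem:stoch} and integration by parts give $\norm{A(I)}_2\le C\omega_\lambda(I)$. In particular, $A(I)\to0$ in $L^2(\Omega)$ when $d_I>0$.

Put $Q:=\gamma_i(s)q''(s)^{-1/2}f_e(Y_s)$ if $s$ is a turning point, and $Q:=0$ otherwise. Suppose that $s$ is an interior point of $I$. The part of $I$ where $|r-s|>L\lambda^{-1/2}$ contributes at most $CL^{-H}$ to $\norm{A(I)}_2$. For large $\lambda$, the remaining part of $A(I)$ equals
\[
\int_{-L}^L\gamma_i(s+\rho\lambda^{-1/2})\,\partial_e\beta(Y_{s+\rho\lambda^{-1/2}})\,d\rho .
\]
The processes $Y-\lambda qe$ are equicontinuous in $L^2(\Omega)$. Hence $Y_{s+\rho\lambda^{-1/2}}-Y_s\to\frac12q''(s)\rho^2e$ in $L^2(\Omega)$, uniformly for $|\rho|\le L$. Letting first $\lambda\to\infty$ and then $L\to\infty$ shows that $\norm{A(I)-Q}_2\to0$.

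By \eqref{eq:nu},
\[
\sqrt\lambda\,\Kop(\gamma_ie)(r)=\int A\bigl([(r-\delta)_+,r]\bigr)\,\nu(d\delta),
\]
and the integrand has $L^2(\Omega)$-norm at most $C(\delta/|r-s|)^\alpha$. Dominated convergence gives, for every $r\ne s$,
\[
\bigl\lVert\sqrt\lambda\,\Kop(\gamma_ie)(r)-R(r-s)Q\bigr\rVert_2\longrightarrow0 .
\]
This norm is bounded by $C|r-s|^{-\alpha}$, since $\alpha\ge1/2-H$. Insert these facts into \eqref{eq:J} and \eqref{eq:neumann}, apply dominated convergence again, and take expectations.
\end{proof}

\subsection{Averaging Out the Remaining Drift}

The expectation in \eqref{eq:turning} still involves the full nonlinear dynamics in the directions transverse to $e$. We remove this dependence by adding a second large motion, which is slower than the first and vanishes at time $s$.

Fix $s\in(h,T)$ with $\varrho(s)\notin\{\tilde\varrho(h+),\tilde\varrho(T)\}$. This excludes at most two values of $s$, which we call exceptional. Take $w_1=\varrho(s)$, and choose $w_0$ so that $q(s)=0$. The preceding results apply to both models with this same $w$. Let $\tilde s$ be the turning point of $\tilde q=w\cdot\tilde\gamma$, if it has one. For $\mu>0$ and $\zeta_1,\zeta_2\in\R^d$, put
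\[
p(\lambda,\mu,\zeta):=\lambda we+\mu\bigl(-G(s)\zeta_1-G(s-h)\zeta_2,\ \zeta_1,\ \zeta_2\bigr).
\]

\begin{lemma}\label{lem:average}
There are $\lambda_j,\mu_j\to\infty$ and $\zeta$ such that $p^j:=p(\lambda_j,\mu_j,\zeta)$ has the following properties for both models. They are stated for $\theta$, with
\[
g_j:=p^j\cdot\gamma,\qquad n_j(t):=\int_0^tR(t-r)\beta(g_j(r))\,dr .
\]
\begin{enumerate}
\item For each $x\in\R^d$, the conclusions of Proposition~\ref{prop:turning} at grid times hold along the inputs $p^j+(x,0,0)$.
\item Along these inputs, almost surely, $\int_0^tR(t-r)\beta(Y_r)\,dr-n_j(t)\to0$ for every $t$. If there is a turning point $s$, then also $\Phi(t)\to R(t-s)\Id$ for $t>s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta_1,\zeta_2$ be independent standard Gaussian vectors. The random part of $g:=p(\lambda,\mu,\zeta)\cdot\gamma$ is $\mu(v_1\zeta_1+v_2\zeta_2)$, where
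\[
v(r):=\bigl(G(r),G(r-h)\bigr)-\bigl(G(s),G(s-h)\bigr).
\]
For $\tilde\theta$, the first pair is replaced by $(\tilde G(r),\tilde G(r-h))$ and the second is unchanged. Let $\Delta(r,r')$ be the distance from $v(r)$ to the span of $v(r')$.

In either model, the curve described by the first pair moves injectively along the horizontal axis for $r\le h$. For $r>h$ it is the graph of a strictly concave function, with slope $\varrho$ or $\tilde\varrho$. The point $(G(s),G(s-h))$ is off the horizontal axis, so each line through it meets the curve at finitely many times. Hence $\Delta>0$ almost everywhere.

Given $g(r')$, the vector $g(r)$ is Gaussian with covariance $\mu^2\Delta(r,r')^2\Id$. Gaussian integration by parts and boundedness of $\beta$ and $D\beta$ give
\[
\E_\zeta\Bigl|\int_ID\beta(g(r)+z)\,dr\Bigr|^2\le C\int_0^T\!\!\int_0^T\min\Bigl\{1,\frac1{\mu\Delta(r,r')}\Bigr\}\,dr\,dr' .
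\]
The right-hand side does not depend on $\lambda$, $I$ or $z$, and it tends to zero as $\mu\to\infty$. Choose $\mu_j\ge j$ so that it is at most $2^{-j}$ for both models. Then choose $\lambda_j\ge j$ so large that the errors in Proposition~\ref{prop:turning} at grid times are at most $1/j$ for $|p|\le\mu_j^2$, again for both models. This gives (1) for every $\zeta$.

By summability, we can fix $\zeta$ such that, for both models,
\begin{equation}\label{eq:avg}
\int_ID\beta(g_j(r)+z)\,dr\longrightarrow0
\end{equation}
for all rational $z$ and all $I$ with rational endpoints. By equicontinuity, \eqref{eq:avg} holds for all $I$, locally uniformly in $z$. Approximation by step functions then gives
\begin{equation}\label{eq:avg2}
\int_0^T\varphi(r)D\beta\bigl(g_j(r)+W_j(r)\bigr)W_j^*(r)\,dr\longrightarrow0
\end{equation}
for every $\varphi\in L^1(0,T)$ and all bounded equicontinuous sequences of $\R^d$-valued paths $W_j,W_j^*$.

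For almost every Brownian path, the paths $W_j:=Y-g_j=x+X+R*\beta(Y)$ are bounded and equicontinuous. Since $\beta(Y)-\beta(g_j)=\int_0^1D\beta(g_j+aW_j)W_j\,da$, the first claim in (2) follows from \eqref{eq:avg2}. Next, take $\varphi=R(r-\cdot)R(\cdot-s)$, whose $L^1$-norm is at most $V(T)$. Then \eqref{eq:avg2} shows that $\Kop(R(\cdot-s)\Id)(r)\to0$ boundedly for each $r$. The second claim follows from \eqref{eq:neumann}.
\end{proof}

Pass to a subsequence along which $n_j(s)\to z$ and, if $\tilde s$ exists, $\tilde n_j(\tilde s)\to\tilde z$. Since $g_j(s)=0$, Lemma~\ref{lem:average} gives $Y_s\to x+z+X_s$. By bounded convergence, for every grid time $t>s$,
\begin{equation}\label{eq:signal}
\sqrt{\lambda_j}\,\partial_im_t\bigl(p^j+(x,0,0)\bigr)\longrightarrow
\gamma_i(s)\,q''(s)^{-1/2}R(t-s)\,P_{V(s)}f_e(x+z).
\end{equation}
The vectors $z$ and $\tilde z$ may depend on $s$ and $e$, but not on $i$, $t$ or $x$.

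\subsection{Completion of the Proof}

We now prove Theorem~\ref{thm:main}(1) for $\Add$. Choose $e$ with $\partial_e\beta\not\equiv0$. By Lemma~\ref{lem:fresnel}, $f_e$ is not constant.

\medskip\noindent\emph{Step 1: the functions $G$ and $\tilde G$ differ by a periodic change of time.}
Take $t=T$ in \eqref{eq:signal}, and choose $x$ with $P_{V(s)}f_e(x+z)\ne0$. By \eqref{eq:samem}, the derivatives of $\tilde m_T$ have the same limits. The limit for $i=0$ is nonzero, so $\tilde q$ has a turning point $\tilde s$. Formula \eqref{eq:turning} for $\tilde\theta$ depends on $i$ only through the factor $\tilde\gamma_i(\tilde s)$. Since $\gamma_0=\tilde\gamma_0=1$, we conclude that
\[
\gamma(s)=\tilde\gamma(\tilde s).
\]
Also $\tilde\varrho(\tilde s)=w_1=\varrho(s)$.

Define $\tau:=\tilde G^{-1}\circ G$. This is an increasing homeomorphism of $[0,T]$ that is $C^1$ on $(0,T]$, and $\tilde s=\tau(s)$. Extending to the exceptional points by continuity, we obtain
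\begin{equation}\label{eq:tau}
R=(\tilde R\circ\tau)\,\tau'\ \text{ on }(0,T],\qquad
\tau(s-h)=\tau(s)-h,\quad \varrho(s)=\tilde\varrho(\tau(s))\ \text{ for }s\in(h,T].
\end{equation}
In particular, $\tau$ fixes every grid point.

\medskip\noindent\emph{Step 2: the amplitudes agree.}
Let $s\in(h,2h)$ be nonexceptional, so that $\tilde s\in(h,2h)$. Step~1 gives $\tilde g_j(\tilde s)=0$, and hence \eqref{eq:signal} also holds for $\tilde\theta$. Since $q=\tilde q\circ\tau$ near $s$ and $\tilde q'(\tilde s)=0$, we have $q''(s)=\tilde q''(\tilde s)\tau'(s)^2$. Thus, for $t\in\{2h,3h\}$,
\begin{equation}\label{eq:amp}
R(t-s)\,P_{V(s)}f_e(\cdot+z)=\tau'(s)\tilde R(t-\tilde s)\,P_{\tilde V(\tilde s)}\tilde f_e(\cdot+\tilde z).
\end{equation}
Dividing the two identities at a point where they do not vanish gives $\varrho(3h-s)=\tilde\varrho(3h-\tilde s)$. As $\tilde\varrho$ is injective, \eqref{eq:tau} yields $\tau(3h-s)=3h-\tau(s)$ on $(h,2h)$. Differentiating gives $\tau'(3h-s)=\tau'(s)$, so $R(3h-s)=\tau'(s)\tilde R(3h-\tilde s)$ by \eqref{eq:tau}. Consequently, \eqref{eq:amp} reduces to
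\begin{equation}\label{eq:clock}
P_{V(s)}f_e(\cdot+z)=P_{\tilde V(\tilde s)}\tilde f_e(\cdot+\tilde z).
\end{equation}

\medskip\noindent\emph{Step 3: the change of time is trivial.}
Put $D:=V-\tilde V\circ\tau$. By \eqref{eq:clock}, the distribution $\widehat{\tilde f_e}$ equals $\widehat{f_e}$ multiplied by the smooth function
\[
\exp\bigl(i\eta\cdot(z-\tilde z)-\tfrac12D(s)|\Sigma^\top\eta|^2\bigr).
\]
The multipliers for different $s$ must therefore agree on the support of $\widehat{f_e}$. This support contains a point $\eta\ne0$, because $f_e$ is bounded and not constant. Since $\Sigma^\top\eta\ne0$, comparing moduli shows that $D$ is constant on $(h,2h)$. On this interval we now have both
\begin{equation}\label{eq:twoclocks}
R=(\tilde R\circ\tau)\,\tau'\qquad\text{and}\qquad R^2=(\tilde R\circ\tau)^2\,\tau' .
\end{equation}
Hence $\tau'=1$ there. By \eqref{eq:tau}, $\tau$ is the identity on $[0,T]$. Thus $R=\tilde R$ and $K=\tilde K$.

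\medskip\noindent\emph{Step 4: the drifts agree.}
Now let $e$ be any unit vector and $s\in(h,2h)$. Since the kernels agree, \eqref{eq:signal} holds for both models with $\tilde s=s$. Injectivity of $P_{V(s)}$ gives $f_e(\cdot+z)=\tilde f_e(\cdot+\tilde z)$. By \eqref{eq:samem} and Lemma~\ref{lem:average}(2),
\begin{equation}\label{eq:nj}
n_j(2h)-\tilde n_j(2h)\longrightarrow0 .
\end{equation}
It follows that
\[
|z-\tilde z|\le\lVert\beta-\tilde\beta\rVert_\infty\int_0^{2h}|R(s-r)-R(2h-r)|\,dr,
\]
which tends to zero as $s\uparrow2h$. Hence $f_e=\tilde f_e$. Lemma~\ref{lem:fresnel}, applied to $\beta-\tilde\beta$ for every $e$, shows that $\beta-\tilde\beta$ is constant. By \eqref{eq:nj}, the constant is zero. Therefore $\theta=\tilde\theta$. \qed

\section{Multiplicative Noise}\label{sec:mult}

Let $\theta,\tilde\theta\in\Mul$, so that $d\ge2$. A large control now also produces the large nonlinear force $\varsigma(Y)u$. We therefore apply large controls only far from the origin. After they are switched off, the memory carries the solution through the nonlinear region at high speed.

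For a fixed constant $u$, the variable $Y^{y,u}_t-\Lambda(t)y$ is bounded in $L^2(\Omega)$ uniformly in $y$. Since $\Lambda>0$, dominated convergence gives
\[
\Psi_k(y,u)-\Lambda(t_k)y\longrightarrow G(t_k)(c+\Sigma u)\qquad\text{as }|y|\to\infty .
\]
Thus the two models have the same $\kappa$, $c$, $\Sigma$ and $G(t_k)$. Define the planar curve
\[
\Gamma(t)=(\Gamma_1,\Gamma_2)(t):=\frac1{\Lambda(t)}\bigl(G(t)-G(t-h),\ G(t-h)-G(t-2h)\bigr).
\]
Then $\Gamma(t_k)=\tilde\Gamma(t_k)$ for all $k$. Moreover, $\Gamma_2=0$ on $[0,h]$, while for $t>h$,
\begin{equation}\label{eq:Gamma}
\Gamma_2(t)>0,\qquad \Gamma_1'(t)=\frac{R(t)\Lambda(t-h)-R(t-h)\Lambda(t)}{\Lambda(t)^2}<0 .
\end{equation}

\subsection{A High-Velocity Limit}

Fix $x\in\R^d$, $u_0\in\R^m$, $a\in\R^2$, and $U=(u_1,u_2)\in\R^{m\times2}$ such that $A:=\Sigma U$ is injective. In \eqref{eq:controlled}, take
\[
y=x-\lambda Aa,\qquad u=u_0+\lambda u^*,\qquad u^*:=u_1\mathbf 1_{[0,h)}+u_2\mathbf 1_{[h,2h)} .
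\]
In this section, set
\[
q(t):=\Lambda(t)A(\Gamma(t)-a),\qquad \ell(t):=\Lambda(t)x+G(t)(c+\Sigma u_0),\qquad f:=\beta-c+\varsigma u_0,
\]
and
\[
F_s(x):=R(T-s)\,(P_{V(s)}f)\bigl(\Lambda(s)x+G(s)(c+\Sigma u_0)\bigr).
\]
The quantity
\[
\mathcal I_\lambda:=\lambda\bigl[\Psi_n(y,u)-\lambda q(T)-\ell(T)\bigr]
\]
is the same for both models.

\begin{lemma}\label{lem:xray}
If $a\notin\Gamma([0,T])$, then $\mathcal I_\lambda\to0$ as $\lambda\to\infty$. If $a=\Gamma(s)$ with $s\in(2h,T)$, then
\[
\mathcal I_\lambda\longrightarrow\int_\R F_s\bigl(x+\rho A\Gamma'(s)\bigr)\,d\rho .
\]
\end{lemma}

\begin{proof}
Write $Y=\lambda q+\ell+X+N+S$, where
\[
N_t:=\int_0^tR(t-r)\bigl[f(Y_r)\,dr+\varsigma(Y_r)\,dB_r\bigr],\qquad
S_t:=\lambda\int_0^{t\wedge2h}R(t-r)\varsigma(Y_r)u^*_r\,dr .
\]
All moments of $\sup_t|\ell+X+N|$ are bounded uniformly in $\lambda$. In both cases of the lemma, $c_0:=\min_{[0,2h]}|q|>0$; in the second case this follows from \eqref{eq:Gamma}.

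Consider the event $\{\sup_t|\ell+X+N|\le c_0\lambda/4\}$. As long as $t\le2h$ and $|S|\le c_0\lambda/4$ on $[0,t]$, we have $|Y|\ge c_0\lambda/2$ on $[0,t]$. The decay of $\varsigma$ then gives $|S_t|\le C\lambda^{-d}$. For large $\lambda$, continuity of $S$ extends the lower bound on $|Y|$ to all of $[0,2h]$. Hence $\sup_{t\le T}|S_t|\le C\lambda^{-d}$ on this event. Its complement has probability $O(\lambda^{-k})$ for every $k$, and $|S|\le C\lambda$ always. It follows that $\sup_t|S_t|=O(\lambda^{-d})$ in every $L^k(\Omega)$.

Thus $Y_r-\lambda q(r)$ has uniformly bounded moments. The inequality $(1+|v+v'|)^{-1}\le(1+|v'|)/(1+|v|)$ gives
\begin{equation}\label{eq:occupation}
\E\bigl[|f(Y_r)|+|\varsigma(Y_r)|\bigr]\le C\bigl(1+\lambda|q(r)|\bigr)^{-d-1}.
\end{equation}
Since $d\ge2$, we also have
\[
\mathcal I_\lambda=\lambda\int_0^TR(T-r)\,\E f(Y_r)\,dr+o(1).
\]
If $q$ has no zero, this tends to zero by \eqref{eq:occupation}.

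If $a=\Gamma(s)$, then \eqref{eq:Gamma} shows that $s$ is the only zero of $q$ and that $q'(s)=\Lambda(s)A\Gamma'(s)\ne0$. Hence $|q(r)|\ge|r-s|/C$. By \eqref{eq:occupation} and boundedness of $f$ and $\varsigma$,
\[
\sup_t\E|N_t|^2\le C\sup_t\int_0^tR(t-r)^2(1+\lambda|r-s|)^{-d-1}\,dr\longrightarrow0 .
\]
Therefore $Y_{s+\rho/\lambda}\to\ell(s)+X_s+\rho q'(s)$ in $L^2(\Omega)$ for each $\rho$. The times $r\ge(s+T)/2$ contribute $O(\lambda^{-d})$ to $\mathcal I_\lambda$. For the other times, substitute $r=s+\rho/\lambda$ and use \eqref{eq:occupation} to apply dominated convergence.
\end{proof}

\subsection{Completion of the Proof}

We now prove Theorem~\ref{thm:main}(1) for $\Mul$. Fix $s\in(2h,T)$ and take $a=\Gamma(s)$. The function $F_s$ is continuous and bounded by $C(1+|x|)^{-d-1}$.

As $U$ varies, $A\Gamma'(s)$ runs through all nonzero vectors in the range of $\Sigma$. Since $\rank\Sigma\ge2$, every frequency $\eta\in\R^d$ is orthogonal to one of these vectors. By Fubini's theorem, integrals along lines in such a direction determine the Fourier transform at $\eta$. Hence the line integrals in Lemma~\ref{lem:xray} determine $F_s$.

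Since $\theta$ is nonlinear, $f\not\equiv0$ for some $u_0$, and then some line integral of $F_s$ is nonzero. Lemma~\ref{lem:xray} for $\tilde\theta$ forces $\Gamma(s)=\tilde\Gamma(\tilde s)$ for some $\tilde s\in[0,T]$. We have $\tilde s>h$ because $\Gamma_2(s)>0$. The functions $\Gamma_1$ and $\tilde\Gamma_1$ have negative derivatives on $(h,T]$ and agree at $2h$ and $T$. Thus $\tilde s=\tau(s)$, where now $\tau:=\tilde\Gamma_1^{-1}\circ\Gamma_1$ is an increasing $C^1$ diffeomorphism of $(2h,T)$. Since $\Gamma'(s)=\tau'(s)\tilde\Gamma'(\tilde s)$, comparing the limits of $\mathcal I_\lambda$ for the two models gives
\begin{equation}\label{eq:FF}
F_s=\tau'(s)\tilde F_{\tilde s}\qquad\text{for every }u_0 .
\end{equation}

We claim that $G(s)/\Lambda(s)=\tilde G(\tilde s)/\tilde\Lambda(\tilde s)$. Suppose otherwise. Let $\Sigma v\ne0$ and $z\in\R^d$, and evaluate \eqref{eq:FF} at
\[
u_0=Lv,\qquad x=\frac{z-G(s)(c+L\Sigma v)}{\Lambda(s)} .
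\]
The left-hand side equals $R(T-s)\bigl[P_{V(s)}(\beta-c)(z)+L\,P_{V(s)}\varsigma(z)v\bigr]$. On the right-hand side, the argument of $P_{\tilde V(\tilde s)}\tilde f$ grows linearly in $L$, so that side is $O(L^{-d})$ as $L\to\infty$. Hence $\beta\equiv c$ and $\varsigma v\equiv0$. The vectors $v$ with $\Sigma v\ne0$ span $\R^m$, so $\theta$ would be linear. This proves the claim.

Since $\Lambda=1+\kappa G$, the claim gives $G(s)=\tilde G(\tilde s)$ and $\Lambda(s)=\tilde\Lambda(\tilde s)$. Now \eqref{eq:FF} reads
\begin{equation}\label{eq:clock2}
R(T-s)\,P_{V(s)}f=\tau'(s)\tilde R(T-\tilde s)\,P_{\tilde V(\tilde s)}\tilde f .
\end{equation}
Choose $u_0$ with $f\not\equiv0$. As $f$ is integrable, $\widehat f$ is nonzero on an open set. On that set, $|\widehat{\tilde f}|/|\widehat f|$ does not depend on $s$. By \eqref{eq:clock2}, it is a positive multiple of
\[
\exp\bigl(-\tfrac12(V(s)-\tilde V(\tau(s)))\,|\Sigma^\top\eta|^2\bigr).
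\]
Hence $V-\tilde V\circ\tau$ is constant. Together with $G=\tilde G\circ\tau$, this gives \eqref{eq:twoclocks} on $(2h,T)$, so $\tau$ is the identity.

Thus $G=\tilde G$ and $\Gamma=\tilde\Gamma$ on $(2h,T)$. By the definition of $\Gamma$, we get $G=\tilde G$ on $(h,T-h)$ and on $(0,T-2h)$ as well. Since $T\ge3h$, it follows that $G=\tilde G$ on $[0,T]$, and hence $K=\tilde K$. Finally, \eqref{eq:clock2} gives $f=\tilde f$ for every $u_0$. Therefore $\beta=\tilde\beta$ and $\varsigma=\tilde\varsigma$. \qed

\section{Learning Theorem for SVIEs}\label{sec:learn}

Let $\mathcal M$ extend a path on $[0,T]$ by reflection to the circle $\mathbb T$ of length $2T$. We identify $\xi$ with a constant path. In this section, an MFNO is a map $a\mapsto\mathcal N_0(\mathcal Ma)|_{[0,T]}$, where $\mathcal N_0$ is a Fourier neural operator on $\mathbb T$ with a fixed smooth, Lipschitz, non-polynomial activation. This is the architecture of \citet{LKP}, with exact Fourier coefficients in place of a discrete transform on a fixed grid.

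We use the following case of the universal approximation theorem of \citet{KLM}. Every continuous map from $L^2(\mathbb T;\R^{d+m})$ to $L^2(\mathbb T;\R^d)$ can be approximated by Fourier neural operators, uniformly on any compact set.

Let $B^\ell$ be the piecewise linear interpolation of $B$ with $\ell$ equal steps, and put $B^\infty=B$. Let $Y^\theta$ be the solution for the model $\theta$. We measure errors by
\[
\mathsf d(Y,Y'):=\E\bigl[1\wedge\norm{Y-Y'}_{L^2(0,T)}\bigr],
\]
where the expectation is over a test input $(\xi,B)$ independent of the training samples. We call a family of models \emph{compact} if $b$ and $\sigma$ have a common Lipschitz constant and the family is compact for $L^2$ convergence of $K$ and locally uniform convergence of $(b,\sigma)$.

\begin{theorem}[MFNO learning from one grid]\label{thm:learning}
Fix $n\ge3$, and let $\Cl$ be either $\Add$ or $\Mul$.
\begin{enumerate}
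\item Let $\Theta\subset\Cl$ be a compact family of nonlinear models, and let $\epsilon>0$. There are constants $C,\ell_0$ and a rule that maps $M$ independent samples of \eqref{eq:data} to an MFNO $\widehat{\mathcal N}$ such that, for every $\theta\in\Theta$ and every $M$,
\begin{equation}\label{eq:success}
\sup_{\ell_0\le\ell\le\infty}\mathsf d\bigl(Y^\theta,\widehat{\mathcal N}(\xi,B^\ell)\bigr)<\epsilon
\end{equation}
with probability at least $1-Ce^{-M/C}$.
\item For every linear $\theta\in\Cl$, there are $\tilde\theta\in\Cl$ and $\epsilon>0$ with the following property. For any $M$, any $\ell_0$ and any learning rule, with any architecture, \eqref{eq:success} has probability at most $1/2$ for one of the models $\theta,\tilde\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first check continuity in the model. Fix the initial value, and let $\theta'=(K',b',\sigma')$ tend to $\theta$ in $\Theta$. Subtracting the two equations shows that $\phi(t):=\E|Y^{\theta'}_t-Y^\theta_t|^2$ satisfies
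\[
\phi(t)\le o(1)+C\int_0^tK'(t-r)^2\phi(r)\,dr
\]
uniformly in $t$. The functions $(K')^2$ are uniformly integrable, so an exponentially weighted supremum norm gives $\sup_t\phi(t)\to0$. After integrating over $\xi$, we find that $\theta\mapsto Y^\theta$ is continuous for $\mathsf d$ and that $\theta\mapsto\Law_\theta$ is weakly continuous.

The set of pairs in $\Theta^2$ with $\mathsf d(Y^\theta,Y^{\theta'})\ge\epsilon/2$ is therefore compact. By Theorem~\ref{thm:main}, the two laws differ for each such pair. A finite covering gives $\delta>0$ and a continuous function $\varphi$ of the vector \eqref{eq:data}, with values in some cube $[-1,1]^J$, such that
\begin{equation}\label{eq:separate}
|\Law_\theta\varphi-\Law_{\theta'}\varphi|_\infty\le3\delta\quad\Longrightarrow\quad\mathsf d(Y^\theta,Y^{\theta'})<\epsilon/2 .
\end{equation}
Choose a finite set $\Theta_0\subset\Theta$ whose mean vectors form a $\delta$-net of $\{\Law_\theta\varphi:\theta\in\Theta\}$. Let $\widehat\theta\in\Theta_0$ have the mean vector closest to the empirical mean of $\varphi$. By Hoeffding's inequality, the empirical mean is within $\delta$ of $\Law_\theta\varphi$ with probability at least $1-2Je^{-M\delta^2/2}$. On this event, \eqref{eq:separate} gives $\mathsf d(Y^\theta,Y^{\widehat\theta})<\epsilon/2$.

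It remains to assign a network to each $\theta'\in\Theta_0$. The path $\mathcal MY^{\theta'}$ is a Borel function of $\mathcal M(\xi,B)\in L^2(\mathbb T;\R^{d+m})$. By Lusin's theorem and Dugundji's extension theorem, it equals $\mathcal G(\mathcal M(\xi,B))$ outside an event of probability $\epsilon/8$, for some continuous map $\mathcal G$. Since $B^\ell\to B$ uniformly almost surely, there is $\ell_0$ such that
\[
\mathsf d\bigl(Y^{\theta'},\mathcal G(\mathcal M(\xi,B^\ell))|_{[0,T]}\bigr)\le\epsilon/4\qquad\text{for }\ell_0\le\ell\le\infty .
\]
The laws of $\mathcal M(\xi,B^\ell)$, $1\le\ell\le\infty$, are tight. Choose a compact set that has probability at least $1-\epsilon/8$ under each of them, and approximate $\mathcal G$ on it within $\epsilon/8$. The resulting MFNO $\mathcal N_{\theta'}$ has error at most $\epsilon/2$ for every $\ell\ge\ell_0$. Taking $\widehat{\mathcal N}:=\mathcal N_{\widehat\theta}$ and the largest of the finitely many values of $\ell_0$ proves (1).

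For (2), take $\tilde\theta\ne\theta$ from Section~\ref{sec:linear} and put $\epsilon:=\frac12\mathsf d(Y^\theta,Y^{\tilde\theta})>0$. The output of the rule has the same law under both models. By the triangle inequality, no output satisfies \eqref{eq:success} for both.
\end{proof}

\section{Conclusion}\label{sec:con}

Within the classes $\Add$ and $\Mul$, data on one grid with at least three steps determine the solution operator of an SVIE exactly when the equation is nonlinear. For nonlinear equations, including those with singular kernels, the training resolution imposes no lower bound on the attainable error. For linear equations it does. Linear benchmarks can thus show that accuracy is retained on finer grids, but they cannot test whether a method recovers an unknown kernel between grid points.

The results have limits. We obtain no rate for the dependence of the sample size on $\epsilon$. The proofs use large initial values and rare Brownian increments, so the required sample size may be very large, and initial laws with bounded support are not covered. The rule in Theorem~\ref{thm:learning} uses the Volterra structure, and we do not claim that gradient training of an unconstrained MFNO has the same property. Scalar equations with multiplicative noise, matrix-valued kernels, and drifts that are not bounded perturbations of $\kappa x$ remain open.

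\end{document}
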